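# Descriptive complexity for a single floating-point neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahvonen, Heiman and Kuusisto translate a Boolean program of size $s$ into a recurrent floating-point neural network with $O(s)$ nodes. We ask how many nodes are needed if the precision may grow instead. The answer is one for the absolute value activation, and exactly two for the identity and for ReLU. Thus every Boolean network is simulated by a floating-point tent map $x\mapsto|wx-b|$, and also by repeated multiplication with a $2\times2$ matrix. Precision $O(s\log s)$ suffices, and this is optimal. A second translation has both precision and delay within polylogarithmic factors of optimal for programs of bounded depth. As a consequence, reachability is PSPACE-complete for floating-point tent maps and for $2\times2$ matrices. The simulations use no overflow, underflow or tie-breaking.

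## 1 Introduction

This article studies whether the nodes of a recurrent neural network can be traded for numerical precision. Our starting point is the characterization of floating-point neural networks by *Boolean network logic* (BNL), due to Ahvonen, Heiman and Kuusisto [1]. A BNL-program is a finite set of Boolean rules that are executed in parallel, round after round.

The two directions of that characterization treat precision differently. A network translates to a program whose size is polynomial in both the number of nodes and the precision [1, Theorem 5.1]. A program of size $s$ translates to a network with $O(s)$ nodes, each storing one bit however large the precision is [1, Theorem 5.2]. How few nodes suffice when the precision is put to use?

We consider three kinds of **small networks**. Here $\oplus$ and $\otimes$ denote floating-point addition and multiplication.

- A **tent network** has one node and the absolute value activation. It iterates $x\mapsto|(-b)\oplus(w\otimes x)|$.
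- A **linear pair** has two nodes, the identity activation and zero biases. It iterates a $2\times2$ matrix.
- A **ReLU pair** has two nodes and the ReLU activation.

Such networks cannot give each input and output bit its own node. We therefore use *serial simulation*: the initial state is an affine function of the input, and the time series of the program is read off by comparing one node with a fixed threshold in prescribed rounds.

**Theorem 5.2.** *For each kind of small network and each $s$, there is a network of that kind, with fraction precision $O(s\log s)$ and exponent precision $O(\log s)$, that serially simulates every BNL-program of size at most $s$ with delay $s^{O(1)}$.*

Together with [1, Theorem 5.1], this characterizes BNL, up to polynomial blow-ups, by a single neuron with one weight and one bias. Slightly more precision makes the simulation fast.

**Theorem 5.3.** *A BNL-program of size $s$ and depth $d$ is serially simulated by a small network of each kind with fraction precision $s\log^{O(1)}s$, exponent precision $O(\log s)$ and delay $(d+1)s\log^{O(1)}s$.*

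Section 6 gives lower bounds for all three resources. One node with a monotone activation fails in every format. A constant number of nodes needs floats with $\Omega(s\log s)$ digits. With exponent precision $O(\log s)$, small networks need delay $\Omega(s/\log^2s)$, even for programs of bounded depth.

Section 7 proves that reachability is PSPACE-complete for tent networks and linear pairs. In exact rational arithmetic, reachability under matrix iteration is decidable in polynomial time in every dimension [2]. That section also returns to the equivalence notion of [1], where we replace $O(s)$ nodes by a number linear in the number of input and output bits.

The main idea is to use one float as a shift register. Multiplication by a suitable non-integer $w$ shifts the stored bits and leaves the product very close to a half-integer. We choose $w$ so that the direction of rounding is a prescribed threshold function of all the stored bits. The rounding then writes that value into the register as its newest bit.

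**Related work.** Siegelmann and Sontag [3] simulate Turing machines by saturated-linear networks in exact arithmetic. Koiran, Cosnard and Garzon [4] do so by planar piecewise affine maps whose pieces encode the transition table. Eppstein [5] proves PSPACE-hardness for iterated piecewise linear bijections of an integer interval, with a growing number of pieces. Our one-dimensional map has two pieces, and our planar map has one.

Rounding is a known source of computational power. Baier et al. [6] prove PSPACE-hardness for matrix iteration with rounding to a fixed grid, in a dimension that grows with the instance (see their Remark 11). Lefaucheux et al. [7] prove undecidability for floats with unbounded exponents, using several coordinates for each state of a counter machine. Park et al. [8] represent arbitrary floating-point functions by sufficiently large feedforward networks, also with the identity activation. We know of no earlier universality result for autonomous floating-point networks with one or two nodes and these activations.

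Several ingredients are classical. Threshold recurrences are the neuronal equations of Caianiello and De Luca [9], and Joshi et al. [10] embed constant-depth threshold circuits in them. Our embedding uses $B_3$-sets [11]. That suitable algebraic numbers have powers close to integers goes back to Pisot [12]. We use this phenomenon with prescribed errors.

## 2 Preliminaries

We fix a base $\beta\ge2$, on which implicit constants may depend. All sizes are assumed to be at least $2$.

### 2.1 Boolean network logic

A **BNL-program** has finitely many **predicates**. Each predicate $X$ has a rule $X:-\varphi$, where $\varphi$ is built from predicates and $\top$ using $\neg$ and $\wedge$. In round $0$, the **input predicates** receive the input and the other predicates have fixed values. The value of $X$ in round $t+1$ is the value of $\varphi$ in round $t$. The **size** of the program counts occurrences of predicates, constants and operators. Its **depth** is the maximum nesting depth of operators.

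A **one-hot counter** of period $n$ has predicates $C_0,\dots,C_{n-1}$, where $C_i$ is true exactly in rounds $t\equiv i \pmod n$. It has size $O(n)$.

### 2.2 Floating-point neural networks

The format $\mathcal F(p,q,\beta)$, with **fraction precision** $p$ and **exponent precision** $q$, consists of the numbers $\pm0.d_1\cdots d_p\times\beta^e$ with $|e|<\beta^q$. As in [1], each operation rounds its exact result to the nearest float, with ties going to an even last digit. Our results hold with or without subnormal numbers. When $\beta^q>p+1$, we have the following.

- **(F1)** If $n,j$ are integers with $|n|<\beta^p$ and $j\ge0$, and $n\beta^{-j}$ is zero or has magnitude at least $1/\beta$, then $n\beta^{-j}$ is a float.
- **(F2)** A real number with magnitude in $[\beta^{p-1},\beta^p]$ is rounded to a nearest integer.

A **neural network** is a directed graph, possibly with loops, with floats $w_{uv}$ as weights, floats $b_v$ as biases and an activation function $\alpha$. It evolves by
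$$x_{t+1}(v)=\alpha\Big(b_v\oplus\bigoplus_{(u,v)\in E}x_t(u)\otimes w_{uv}\Big),$$
where the iterated sum is evaluated along a balanced binary tree.

### 2.3 Serial simulation

A network **serially simulates** a program if there are a node $v$, a float $\theta$, an integer $T\ge1$ and an offset $\tau_X\in\mathbb N$ for each predicate $X$ such that the following holds. The initial state is an affine function, over the reals, of the input bits, and for all inputs, all $X$ and all $t$,
$$X\text{ is true in round }t\iff x_{Tt+\tau_X}(v)\ge\theta .$$
The **delay** is the largest of $T$ and the offsets.

## 3 Translations from BNL to threshold recurrences

In this section, we turn a program into one stream of bits in which every bit is the same threshold function of the preceding bits.

### 3.1 Lagged programs

A **lagged program** of **span** $L$ has finitely many Boolean sequences, called **tracks**. For $t\ge L$, the value $U(t)$ of a track is given by a fixed Boolean formula in atoms $U'(t-l)$, where $1\le l\le L$. Each value at a time $t<L$ is a constant or an input bit. The **size** is the total size of the formulae, with each atom counting as one symbol.

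A lagged program simulates a BNL-program if, for some track $U$, the value $U(Tt+\tau_X)$ is always the value of $X$ in round $t$. Delay is defined as before.

**Lemma 3.1.** *Every BNL-program of size at most $s$ is simulated with delay $s^{O(1)}$ by a lagged program of size $O(1)$ and span $O(s\log s)$ whose rules depend only on $s$.*

*Proof.* Consider a fixed one-tape Turing machine running in bounded space. Write its configurations one after another as rows of length $S$, each beginning and ending with a marker that never changes. The resulting sequence satisfies
$$u(t)=\phi\big(u(t-S-1),\,u(t-S),\,u(t-S+1)\big)$$
for a fixed function $\phi$ on a fixed alphabet. Encoding the alphabet in binary gives lagged rules of size $O(1)$ and span $S+1$. The initial values are the first row and one marker.

We apply this to an interpreter for BNL. Its tape holds the current truth values in consecutive cells, followed by the rules with predicate names written in binary. Thus $S=O(s\log s)$ suffices. The interpreter looks up every occurrence of a predicate, evaluates every operator, copies the results back, clears its marks and repeats. Truth values never influence its head movements, so every round takes the same number $T_0=s^{O(1)}$ of steps.

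Encode the alphabet so that a stored truth value occupies a track of its own. Then every initial value is a constant or an input bit, and we may take $T=ST_0$. ∎

**Lemma 3.2.** *Every BNL-program of size $s$ and depth $d$ is simulated with delay $O((d+1)s\log s)$ by a lagged program of size $O(\log s)$ and span $O(s)$.*

*Proof.* Informally, we deliver the arguments of all rules through a routing network and use one track for each stage.

First, give each occurrence of an operator its own predicate, computed from its immediate arguments. Using a one-hot counter of period $d+1$, let each original predicate keep its value for $d+1$ rounds and then adopt the value of its body. This slows the program by the factor $d+1$. After padding, there are $S=2^n=O(s)$ predicates, and predicate $i$ depends on at most three predicates $\pi_1(i),\pi_2(i),\pi_3(i)$.

Call a map on $S$-bit strings a *stage* if it has the form $u'_i=u_{i+c_i2^j}$, where $j<n$ is fixed, $c_i\in\{-1,0,1\}$ and all indices stay in range. By Beneš's theorem [13], every permutation of the positions is a composition of $2n-1$ stages.

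Every map $u\mapsto(u_{\pi(i)})_i$ is then a composition of $r=5n-2$ stages, by the following standard argument (cf. [14]). List the destinations so that those with a common source form a block. Permute each source to the start of its block. For $j=0,\dots,n-1$, let the positions whose distance from the start of their block lies in $[2^j,2^{j+1})$ copy from $2^j$ places to the left. Finally, permute the destinations into order.

Divide time into frames of length $S$. For each stage of each of $\pi_1,\pi_2,\pi_3$, store the numbers $c_i$ on two tracks with rules $C(t)=C(t-S)$. The output track of the stage reads the preceding data track at time $t-S+c_i2^j$, where $i=t\bmod S$. This rule has constant size and uses lags between $S/2$ and $3S/2$.

Eight further periodic tracks store the truth tables of the predicates. The main track applies these tables to the three routed strings from the preceding frame, and it feeds the three first stages. Take span $2S$ and put the initial state in frame $1$ of the main track. Then frame $1+(r+1)t$ of that track holds the state of the slowed program in round $t$. ∎

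### 3.2 Link to threshold recurrences

A **threshold recurrence** of **order** $M$ is a list of integers $a_1,\dots,a_M$, not all zero. Its **weight** is $A=\sum_j|a_j|$. A **run** is a sequence $z_0,z_1,\dots\in\{-1,1\}$ such that
$$z_n\sum_{j=1}^Ma_jz_{n-j}\ge1\qquad(n\ge M).$$

**Lemma 3.3.** *Given lagged rules of size $\kappa$ and span $L$, we can construct an even $P=\kappa^{O(1)}$, an even $\nu_U<P$ for each track $U$, and a threshold recurrence of order $M=(L+1)P$ and weight $\kappa^{O(1)}$ such that every choice of initial values gives a run with the following properties.*

1. *$z_{P(t+1)+\nu_U}=1$ if and only if $U(t)$ is true.*
2. *$z_n=1$ for all odd $n$.*
3. *Each of $z_0,\dots,z_{M-1}$ is fixed or encodes one initial value.*

*Proof.* We interleave the tracks so sparsely that the coefficients intended for one track do not disturb the others.

**Normal form.** Put a double negation on each rule, express the rules with NAND gates, and give each inner gate a track. Add four *marker* tracks that are always false, and express $\top$ as the NAND of a marker with itself. Number the tracks $1,\dots,K$, where $K=O(\kappa)$, in evaluation order with the markers first.

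Each non-marker track $j$ is now the NAND of two sources. Each source is a track $i\ne j$ read with a lag $l\in\{0,\dots,L\}$, and $i<j$ if $l=0$. Inner gates are only read with lag $0$, so we may set them to true at times $t<L$.

**Slots.** Put
$$\nu_j=2(j+4Kj^2+16K^3j^3),\qquad P=4\nu_K .$$
A sum of three numbers $\nu_j$ is less than $P$ and determines the first three power sums of the indices. By Newton's identities, its residue modulo $P$ therefore determines the multiset of indices. The same follows for sums of two.

Let $z_{P(t+1)+\nu_j}$ be $1$ or $-1$ according as track $j$ is true or false at time $t\ge0$. Let all other terms be $1$. Call $n$ *active* if $n\equiv\nu_j\pmod P$ for some $j$, and *idle* otherwise. Properties 1–3 hold, and it remains to find the recurrence.

**Taps.** A *tap* from $i$ to $j$ with lag $l$ has length $lP+\nu_j-\nu_i$. Give each track $j$ three taps of coefficient $+1$ and lag $1$, coming from three distinct markers other than $j$. Give each NAND track a tap of coefficient $-1$ from each of its two sources, with the lag of that source. All lengths lie in $[1,M]$. For $n\ge M$, let
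$$H_n=\sum_{\text{taps}}c\,\frac{1-z_{n-\lambda}}2,$$
where $c$ and $\lambda$ are the coefficient and length of the tap. A tap from $i$ to $j$ can contribute only if
$$n\equiv\nu_e+\nu_j-\nu_i\pmod P\quad\text{for some track }e.\tag{1}$$

Suppose that $n\equiv\nu_{j'}$ is active. Then (1) gives $\{j',i\}=\{e,j\}$, and $i\ne j$ forces $j=j'$. So only the taps into track $j'$ contribute, and $H_n$ is $3$ minus the number of its false NAND sources. Hence $H_n\ge3$ exactly when track $j'$ is false.

Suppose that $n$ is idle. Then $i\notin\{e,j\}$ in (1). A second solution $(e',j',i')$ gives the multiset equality $\{e,j,i'\}=\{e',j',i\}$, so $i'=i$ and $j'\in\{e,j\}$. At most two positive taps therefore contribute, and $H_n\le2$.

In both cases, $z_n$ is the sign of the odd integer
$$5-2H_n=-(K+3)+\sum_{\text{taps}}c\,z_{n-\lambda},$$
where we used that the coefficients sum to $3K-2(K-4)=K+8$.

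**Removing the constant.** Any $P$ consecutive terms include at most $K$ negative ones. Multiplying the constant $-(K+3)$ by $\frac1P\sum_{j=1}^Pz_{n-j}$ thus changes the expression by at most $2K(K+3)/P<1$. It follows that
$$-(K+3)\sum_{j=1}^Pz_{n-j}+P\sum_{\text{taps}}c\,z_{n-\lambda}$$
is a nonzero integer with sign $z_n$. This is a threshold recurrence of weight at most $7KP$. ∎

## 4 Arithmetic with a single rounding

In this section, we show that one rounded multiplication performs one step of any threshold recurrence. Fix a recurrence of order $M$ and weight $A$, and write $a(x)=\sum_ja_jx^j$. We choose the following parameters:

- $\delta=1/(1000A^2)$;
- $k$ is the least integer with $\beta^k\ge100/\delta^2$;
- $B$ is the least odd integer with $B\ge(1+\delta/10)\beta^k$;
- $C$ is the least even integer with $C\ge20\delta B$.

### 4.1 Place values

The **place values** $g_0,g_1,\dots$ are defined by
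$$\sum_{j\ge0}g_jx^j=\frac1{Q(x)},\qquad Q(x)=1-Bx-Cx\,a(x).$$
They are integers with $g_0=1$, and they are all odd because $Q(x)\equiv1-x\pmod 2$. The next lemma says that they almost form a geometric progression, with errors nearly proportional to the coefficients $a_j$.

**Lemma 4.1.** *There are $w\in[B-1,B+1]$ and $\eta\in[19\delta,22\delta]$ such that the numbers $\ell_j=wg_{j-1}-g_j$ satisfy*
$$\sum_{j\ge1}|\ell_j-\eta a_j|\le\eta/2\qquad\text{and}\qquad\sum_{j\ge1}|\ell_j|\le1,$$
*where $a_j=0$ for $j>M$. Moreover, $B-2\le g_j/g_{j-1}\le B+2$ for all $j\ge1$.*

*Proof.* For $y\in[B-1,B+1]$, we have $|C\,a(1/y)|\le CA/(B-1)<1$. By the intermediate value theorem, some $w$ in this interval satisfies $w=B+C\,a(1/w)$, that is, $Q(1/w)=0$. Put $\eta=C/w$. Then $19\delta\le\eta\le22\delta$.

Write $Q(x)=(1-wx)(1+E(x))$, where $E(x)=\sum_{j\ge1}E_jx^j$ is a polynomial. Comparing coefficients of $x^{j+1}$ gives
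$$E_j=\eta a_j+E_{j+1}/w\qquad(j\ge1).$$
Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm. We obtain $\|E-\eta a\|\le\|E\|/w$, and hence $\|E\|\le2\eta A<1/2$.

The series $\ell(x)=\sum_{j\ge1}\ell_jx^j$ satisfies $1-\ell=(1-wx)/Q=1/(1+E)$. Thus $\ell=E-E^2+E^3-\cdots$, and
$$\|\ell-\eta a\|\le\frac{\|E\|}{w}+2\|E\|^2\le\eta\Big(\frac{2A}w+8\eta A^2\Big)\le\frac\eta2 .$$
In particular, $\|\ell\|\le\eta A+\eta/2\le1$. The last claim follows by induction from $g_j=wg_{j-1}-\ell_j$ and $g_{j-1}\ge1$. ∎

### 4.2 Choosing the multipliers

We cannot simply round $w$ to a float. The multiplier has the same precision as the product, so this could move the product by about one unit in its last place. We instead choose the length $R$ of the register so that the fractional part of the product can be tuned.

**Lemma 4.2.** *There are an even $R$ with $M<R\le M+O(A^2)$ and a positive integer $m=O(R\log 2A)$ such that $h=g_{R-1}/2$ satisfies*
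$$1+\delta/2\le h/\beta^m\le1+\delta .$$
*Furthermore, for each $\varepsilon\in\{0,1\}$ there are $w_\varepsilon\in\beta^{-m}\mathbb Z$ and $b_\varepsilon\in\mathbb Z$ with*
$$|w_\varepsilon h-b_\varepsilon|\le\delta,\qquad\Big|w_\varepsilon-\Big(1+\frac\varepsilon h\Big)w\Big|\le\frac3{\delta h}.\tag{2}$$

*Proof.* By Lemma 4.1 and the choice of $B$, each ratio $g_j/(\beta^kg_{j-1})$ lies in $[1+\delta/20,\,1+\delta/8]$. Increasing $R$ by two therefore advances $\log_\beta h$, modulo $1$, by an amount between $\log_\beta(1+\delta/10)$ and $\log_\beta(1+\delta/3)$. Since $(1+\delta/2)(1+\delta/3)\le1+\delta$, it cannot jump over the interval $[\log_\beta(1+\delta/2),\log_\beta(1+\delta)]$. So it enters this interval within $O(1/\delta)$ steps. The bound on $m$ follows from $h\le(B+2)^R$.

Let $\mu=h/\beta^m$. As $n$ runs through consecutive integers, $n\mu$ advances modulo $1$ in steps between $\delta/2$ and $\delta$. Among any $2/\delta+1$ consecutive integers, one thus has $n\mu$ within $\delta$ of an integer $b_\varepsilon$. Start the search within distance $2$ of $\beta^m(1+\varepsilon/h)w$, and put $w_\varepsilon=n\beta^{-m}$. The second inequality in (2) follows from $(2/\delta+2)\mu\le3/\delta$. ∎

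The numbers $R,m,w_\varepsilon,b_\varepsilon$ and $g_0,\dots,g_{R-1}$ are computable in time polynomial in $M+A$, since it suffices to approximate $w$ by bisection.

### 4.3 One step of the register

Let $z$ be a run, extended by $z_n=1$ for $n<0$. For $n\ge M$, the **register** is
$$\xi_n=\frac12\sum_{j=1}^{R}g_{j-1}z_{n-j}=hz_{n-R}+r_n,\qquad\text{where}\quad r_n=\frac12\sum_{j=1}^{R-1}g_{j-1}z_{n-j}.$$
It is an integer, being half the sum of an even number of odd numbers. The growth of the place values gives
$$|r_n|\le\frac{h}{B-3}\le\frac{2h}B,\qquad\operatorname{sgn}\xi_n=z_{n-R},\qquad\operatorname{sgn}r_n=z_{n-R+1}.\tag{3}$$

**Lemma 4.3.** *For $n\ge M$ and $\varepsilon\in\{0,1\}$, the unique integer nearest to $w_\varepsilon\xi_n$ is*
$$b_\varepsilon\operatorname{sgn}\xi_n+\xi_{n+1}+\varepsilon\operatorname{sgn}\xi_{n+1}.$$

*Proof.* Put $\gamma=z_n\sum_{j=1}^{R-1}\ell_jz_{n-j}$. Since $z$ is a run and $R-1\ge M$, Lemma 4.1 gives $\eta/2\le\gamma\le1$. Substituting $wg_{j-1}=g_j+\ell_j$ yields
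$$wr_n=\frac12\sum_{j=1}^{R-1}g_jz_{n-j}+\frac{\gamma z_n}2=\xi_{n+1}-\frac{(1-\gamma)z_n}2 .$$
Hence $|wr_n-\xi_{n+1}|\le\frac12-\frac\eta4\le\frac12-4\delta$. Now write
$$w_\varepsilon\xi_n-b_\varepsilon z_{n-R}=(w_\varepsilon h-b_\varepsilon)z_{n-R}+\Big(w_\varepsilon-\Big(1+\frac\varepsilon h\Big)w\Big)r_n+wr_n+\varepsilon\frac{wr_n}h .$$
By (2) and (3), the first term has magnitude at most $\delta$, and the second at most $6/(\delta B)\le\delta$. For the last term, we use $\xi_{n+1}=h\operatorname{sgn}\xi_{n+1}+r_{n+1}$ and $2h\ge B-2$ to get
$$\Big|\frac{wr_n}h-\operatorname{sgn}\xi_{n+1}\Big|\le\frac2B+\frac1{2h}\le\delta .$$
So $w_\varepsilon\xi_n$ is within $\frac12-\delta$ of the stated integer. ∎

## 5 Descriptive complexity for small networks

### 5.1 From threshold recurrences to neural networks

We now choose a format whose own rounding is the rounding of Lemma 4.3.

**Lemma 5.1.** *Given a threshold recurrence of order $M$ and weight $A$, we can construct, in time polynomial in $M+A$, a small network of each kind with*
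$$p=O((M+A^2)\log2A),\qquad q=O(\log p),$$
*together with a node $v$, a float $\theta$ and an integer $\tau=O(A^2)$, such that the following holds. Every run $z$ has an initial state, affine in $z_0,\dots,z_{M-1}$, from which*
$$z_n=1\iff x_{n+\tau}(v)\ge\theta\qquad\text{for all }n\ge 0\text{ with }z_{n+1}=1 .$$
*No overflow, underflow or tie occurs.*

*Proof.* Since $\delta\le10^{-3}$ and $B\ge100/\delta^2$, Lemma 4.2 and (3) give
$$\beta^m<|\xi_n|\le1.01\beta^m-1,\qquad\beta^k\le w_\varepsilon\le1.01\beta^k,\qquad\beta^{k+m}\le b_\varepsilon\le1.02\beta^{k+m}.\tag{4}$$
In each case below, let $q$ be least with $\beta^q>p+1$. Round $t$ of the network will represent $\xi_{M+t}$. The number $\xi_M$ is affine in $z_0,\dots,z_{M-1}$, and it is positive because $R>M$.

**Tent network.** Take $p=k+m+1$, weight $w_0$, bias $-b_0$ and initial value $\xi_M$. These are floats by (4) and (F1). Suppose that the node holds $|\xi_n|$. The exact product $w_0|\xi_n|$ lies in $[\beta^{p-1},1.03\beta^{p-1}]$. By (F2) and Lemma 4.3,
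$$w_0\otimes|\xi_n|=b_0+(\operatorname{sgn}\xi_n)\,\xi_{n+1}.$$
Adding the bias is exact, so the next value is $|\xi_{n+1}|$.

By (3), we have $|\xi_{n+R}|>h$ exactly when $z_n=z_{n+1}$. Take $\theta=\lceil h\rceil$ and $\tau=R-M$.

**ReLU pair.** Use the same format. The first node has bias $-b_0$ and both incoming weights $w_0$. The second has bias $b_0$ and both incoming weights $-w_0$. Start from $(\xi_M,0)$.

If one node holds $|\xi_n|$ and the other holds $0$, the two arguments of ReLU are $\pm(\operatorname{sgn}\xi_n)\xi_{n+1}$. So this form of state is preserved. The first node becomes positive exactly when $\xi_n$ and $\xi_{n+1}$ have the same sign. Read that node with $\theta=1$ and $\tau=R-M+1$.

**Linear pair.** Take $p=k+2m+1$ and the update
$$\begin{aligned}x'&=\big((b_0+w_0)\otimes x\big)\oplus\big((-b_0)\otimes y\big),\\ y'&=\big((b_1+w_1)\otimes x\big)\oplus\big((-b_1)\otimes y\big).\end{aligned}$$
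The weights are floats, because $(b_\varepsilon+w_\varepsilon)\beta^m$ is a positive integer at most $1.03\beta^{p-1}$. Start from $(\xi_M,\xi_M+1)$. We claim that the state keeps the form
$$(x,y)=(\xi_n,\ \xi_n+\operatorname{sgn}\xi_n).$$

By (4), the product $b_\varepsilon y$ is an integer of magnitude less than $\beta^p$, so it is computed exactly. The product $(b_\varepsilon+w_\varepsilon)x$ has magnitude in $[\beta^{p-1},1.05\beta^{p-1}]$. By (F2) and Lemma 4.3, it is rounded to
$$b_\varepsilon\xi_n+b_\varepsilon\operatorname{sgn}\xi_n+\xi_{n+1}+\varepsilon\operatorname{sgn}\xi_{n+1}.$$
Subtracting $b_\varepsilon y$ is exact and leaves $\xi_{n+1}+\varepsilon\operatorname{sgn}\xi_{n+1}$, which proves the claim. Since $\operatorname{sgn}\xi_{n+R}=z_n$, we read the first node with $\theta=0$ and $\tau=R-M$.

In all three networks, every nonzero intermediate result has magnitude in $[1,\beta^p)$, and Lemma 4.3 excludes ties. ∎

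### 5.2 From BNL to neural networks

**Theorem 5.2.** *For each kind of small network and each $s$, there is a network of that kind, with fraction precision $O(s\log s)$ and exponent precision $O(\log s)$, that serially simulates every BNL-program of size at most $s$ with delay $s^{O(1)}$.*

*Proof.* Lemmas 3.1 and 3.3 give a recurrence, depending only on $s$, with $M=O(s\log s)$ and $A,P=O(1)$. Its first $M$ terms are affine in the input. The value of $X$ in round $t$ is encoded by $z_n$ for $n=P(Tt+\tau_X+1)+\nu_U$. This index is even, so $z_{n+1}=1$ and Lemma 5.1 applies. ∎

**Theorem 5.3.** *A BNL-program of size $s$ and depth $d$ is serially simulated by a small network of each kind with fraction precision $s\log^{O(1)}s$, exponent precision $O(\log s)$ and delay $(d+1)s\log^{O(1)}s$.*

*Proof.* Use Lemma 3.2 in place of Lemma 3.1. Now $A$ and $P$ are polylogarithmic in $s$, and $M=O(sP)$. ∎

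## 6 Lower bounds

We consider the number of nodes, the precision and the delay in turn. Each bound holds even if only one predicate has to be read.

**Theorem 6.1.** *No one-node network with a monotone activation function serially simulates the one-hot counter of period $3$, in any format and with any delay.*

*Proof.* Rounding is monotone, so the update map $f$ is nondecreasing or nonincreasing. Thus $f^{2T}$ is nondecreasing, and the sequence $(x_{2Tt+\tau})_{t\ge0}$ is monotone. It crosses a threshold at most once. However, a predicate of the counter changes its value infinitely often along the even rounds. ∎

**Theorem 6.2.** *Fix an activation function for each format. For all large $s$, some program of size at most $s$ requires $p+q=\Omega(s\log s/N^2)$ in every serial simulation with $N$ nodes.*

*Proof.* Take one-hot counters $(C_i)$ and $(D_i)$ of periods $n$ and $n+1$. For a permutation $\pi$ of $\{0,\dots,n-1\}$, add the rule $X:-\bigvee_i(C_i\wedge D_{\pi(i)})$. The program has size $O(n)$. By the Chinese remainder theorem, the time series of $X$ determines $\pi$.

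In a simulation, this series is determined by the format $\mathcal F$, the network, its state in round $\tau_X$, and $v,\theta,T$. We may assume $T\le2|\mathcal F|^N$, since otherwise subtracting the eventual period of the orbit from $T$ leaves the series unchanged. Formats with $p+q\le r$ thus give at most $2^{O(N^2r)}$ series. There are $n!$ series to produce, and we can take $n=\Theta(s)$. ∎

For the delay, we adapt the rectangle argument of Gröger and Turán [15] for linear decision trees.

**Theorem 6.3.** *For all large $s$, some program of size at most $s$ and constant depth requires delay $\Omega(s/(N^2q\log s))$ in every serial simulation with $N$ nodes, exponent precision $q$ and the identity, ReLU or absolute value activation.*

*Proof.* Using a tree of predicates, a program of size $O(n)$ and constant depth computes the inner product modulo $2$ of $\mathbf a,\mathbf b\in\{0,1\}^n$ in $O(\log n)$ rounds. A simulation with delay $D$ reveals the answer within $O(D\log n)$ rounds.

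Call a quantity *split* on a rectangle of inputs if it has the form $f(\mathbf a)+f'(\mathbf b)$ there. A comparison of a split quantity with a constant has a fixed outcome on some subrectangle of at least a quarter of the size. Indeed, compare the sum of the medians of $f$ and $f'$ with the constant, and keep both upper halves or both lower halves accordingly.

The initial values are split. We keep all later values split by fixing comparisons. Exact sums and exact products with weights need none, and an activation needs at most one.

For a rounding, divide the real line into $O(\beta^q)$ intervals such that on each, rounding is constant or agrees with a nondecreasing map $\rho:\mathbb R\to u\mathbb Z$ satisfying $\rho(y+\beta u)=\rho(y)+\beta u$. Binary search fixes the interval with $O(q)$ comparisons. In the nonconstant case, let $f_0,f_0'$ be the residues of $f,f'$ modulo $\beta u$. Then
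$$\rho(f+f')=(f-f_0)+(f'-f_0')+\rho(f_0+f_0').$$
The last term takes at most $2\beta+1$ values, so $O(1)$ further comparisons make it constant.

After $c=O(N^2qD\log n)$ comparisons, we have a rectangle of size at least $4^{n-c}$ on which the inner product is constant. Every such rectangle has size at most $2^n$ [16]. Hence $c\ge n/2$. ∎

## 7 Further consequences

The **reachability problem** asks whether a given network reaches a given target state from a given initial state. The format is part of the instance, and floats are written out digit by digit.

**Corollary 7.1.** *Reachability is PSPACE-complete for tent networks and for linear pairs.*

*Proof.* For membership, iterate the network for $|\mathcal F|^2$ rounds.

For hardness, take a one-tape machine that decides a PSPACE-complete language in polynomial space. Arrange that after accepting, it erases its tape and stays in one configuration $c^*$. After rejecting, it alternates forever between two configurations. Given a word, form the lagged rules from the first paragraph of the proof of Lemma 3.1, with polynomial row length $S$. Then apply Lemmas 3.3 and 5.1. This takes polynomial time.

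If the machine starts in $c^*$, all rows are equal, so the run has period $SP$ from index $M$ onward. The state of the network depends only on the last $R$ terms. After $R$ rounds, it therefore lies on a cycle whose length divides $SP$. Compute this state and use it as the target.

If the machine accepts the given word, its run eventually coincides with the run from $c^*$, so the target is reached. If it rejects, some track is not eventually $S$-periodic. That track can be read from the orbit at intervals of $P$ rounds. So the orbit is not eventually $SP$-periodic, and it never reaches the target. ∎

Finally, we return to the input and output conventions of [1]. There, each input bit and each designated *print predicate* has its own node, and two fixed floats represent false and true. We use externally specified output rounds. Equivalence with delay $T$ and $t_0$ precomputation rounds then holds if the output nodes in round $Tt+t_0$ always represent the print predicates in round $t$.

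**Corollary 7.2.** *Let $\beta$ be even. A BNL-program of size $s$ with $n_{\rm in}$ input predicates and $n_{\rm out}$ print predicates translates to an equivalent network with the identity activation, $n_{\rm in}+O(n_{\rm out})+3$ nodes and precision $O(s\log s)$. The delay and the number of precomputation rounds are polynomial in $s$.*

*Proof.* Use the linear pair of Theorem 5.2, storing the print predicates in consecutive tape cells. Represent false and true by $-1$ and $1$. The initial values of the pair are affine in these inputs. Their coefficients, including the constant term, are multiples of $1/2$ with total magnitude at most $2\beta^m$.

Add the input nodes and one node with initial value $1$. Give them zero biases and no incoming edges, so that they vanish after round $0$. Connect them to the pair with the above coefficients, and start the pair at $(0,0)$. All operations in the first round are exact by (F1). The pair thus holds its intended initial state in round $1$ and then runs as before.

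One more node computes $y-x$, which is the stream $z$. Feed it into a path of $Pn_{\rm out}$ copying nodes, where $P=O(1)$. The print bits of one round are $P$ places apart in the stream, so they appear simultaneously at fixed nodes of the path. Take these as the output nodes. ∎

## 8 Conclusion

Precision can replace all but one or two nodes in the translation from Boolean programs to floating-point neural networks. The least number of nodes is one for the absolute value and two for the identity and ReLU. In each case, $\Theta(s\log s)$ digits are necessary and sufficient.

We leave open whether precision $O(s\log s)$ and near-linear delay can be achieved simultaneously. It would also be interesting to know which other non-monotone activations make one node universal. For the square activation, this is a question about the floating-point quadratic map.
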